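# Simultaneous Inference is Almost Free at High Confidence Levels: A Sharp Student Inequality in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A few independent runs of a stochastic optimization algorithm give a $t$-interval for any one linear functional of the minimizer. The usual ways of covering many functionals at once cost much more. With $K$ runs, Bonferroni intervals for $d$ coordinates grow like $d^{1/(K-1)}$, and Hotelling's ellipsoid requires $K>d$. We show that at high confidence levels the Student quantile needs no multiplicity correction. Give every functional the length of the longest unadjusted $t$-interval. For Gaussian runs, the resulting band has simultaneous coverage at least $1-\alpha$ for every dimension, covariance matrix and family of functionals **if and only if** $t_{1-\alpha/2,K-1}\ge\sqrt{K-1}$. Otherwise its worst-case coverage is zero. At the 95% level the condition is $K\le 6$. Six runs thus give a confidence ball in any prescribed norm, with expected radius below 2.5 times the radius for known covariance. We also bound the coverage error for approximately Gaussian algorithms and for averaged SGD in growing dimension. The proof is geometric, and links the threshold to the double cap problem on the sphere.

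## 1 Introduction

Let $x^*\in\mathbb R^d$ minimize $F(x)=\mathbb E f(x,\xi)$, and suppose that $x^*$ is estimated from streaming data by a stochastic approximation algorithm such as stochastic gradient descent (SGD). Zhu, Lou, Wei and Wu [14] divide the stream among $K$ independent runs, with $K\approx6$. For a fixed vector $v$ they report

$$
v^\top\bar x\pm t_{1-\alpha/2,K-1}\,\hat\sigma_v/\sqrt K, \tag{1}
$$

where $\bar x$ is the average of the runs and $\hat\sigma_v$ is their sample standard deviation in direction $v$. This needs almost no computation beyond the optimization itself.

One of their main reasons for studying very small $\alpha$ is simultaneous inference, where a Bonferroni correction replaces $\alpha$ by $\alpha/d$. But even when (1) is exact at that level, it is very long. The $t_{K-1}$ distribution has polynomial tails, so the corrected quantile is of order $(d/\alpha)^{1/(K-1)}$. With known covariance, order $\sqrt{\log(d/\alpha)}$ would suffice.

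This paper asks whether the same few runs can cover a whole family $V$ of directions without that loss. We study the band

$$
v^\top\bar x\pm t_{1-\alpha/2,K-1}\,\max_{v'\in V}\hat\sigma_{v'}/\sqrt K,\qquad v\in V, \tag{2}
$$

which keeps the unadjusted quantile. As $V$ grows, both the largest error and the largest sample standard deviation increase. We determine exactly when the second effect always compensates for the first.

### 1.1 Background: existing simultaneous confidence sets

Three constructions are in common use.

- **Adjusting the level.** The Bonferroni and Šidák [9] corrections enlarge the quantile in (1). For independent coordinates, any valid common multiplier of the individual standard errors has order at least $d^{1/(K-1)}$.
- **Inverting a sample covariance matrix.** The ellipsoids in [14, 15] need more runs or batches than parameters, and hence memory of order $d^2$.
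- **Resampling.** The multiplier bootstrap for maxima [2] is justified as the number of replicates grows. Arlot, Blanchard and Roquain [1] give nonasymptotic regions in any dimension, with remainder terms that use a known or estimated bound on the variances. For SGD with fewer batches than parameters, Singh and Shukla [10] prove marginal $t$ limits and approximate the joint quantile by a wild bootstrap or a $t$-copula.

The earlier result closest in spirit is that of Székely and Bakirov [11]. They show that, among nonnegative Gaussian quadratic forms with a given mean, the form of rank one has the largest upper tail at high confidence levels. In our problem the norm is arbitrary and the scale is estimated from $K$ observations.

Our first step replaces the direction of the sample mean by a uniformly random direction. This device goes back to Fisher. It underlies rotation tests [5] and was recently applied to false discovery rates in [12].

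### 1.2 Contribution

- **A sharp inequality.** For every $K$ and $\alpha$, the smallest multiplier that makes (2) valid for all Gaussian models is $\max\{t_{1-\alpha/2,K-1},\sqrt{K-1}\}$ (Theorem 1).
- **Near-oracle size.** With a number of runs that depends only on $\alpha$, the expected radius is within a small factor of the oracle radius, in every norm and dimension (Theorem 2).
- **Guarantees for stochastic algorithms.** We bound the relative excess of noncoverage with constants that are free of the dimension (Theorem 3). We also treat averaged SGD directly when $d$ grows (Theorem 4).

In the range $\sqrt{K-1}\le t<\sqrt{K-1}/0.87$, the inequality uses the double cap theorem from the recent preprint [4]. For all larger $t$ we give a proof that does not use it. That proof covers all $K\le6$ and $\alpha\le0.05$.

## 2 Simultaneous inference with parallel runs

### 2.1 Parallel runs

Let $\hat x^{(1)},\dots,\hat x^{(K)}$, with $K\ge2$, be the outputs of i.i.d. runs after $n$ steps each. Write $|\cdot|$ for the Euclidean norm, and set

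$$
\bar x=\frac1K\sum_{k=1}^K\hat x^{(k)},\qquad 
\hat\sigma_v^2=\frac1{K-1}\sum_{k=1}^K\{v^\top(\hat x^{(k)}-\bar x)\}^2 .
$$

For a fixed nonempty compact set $V\subset\mathbb R^d$, define

$$
\|x\|_V=\max_{v\in V}|v^\top x|,\qquad \hat\sigma_V=\max_{v\in V}\hat\sigma_v .
$$

Every norm and seminorm on $\mathbb R^d$ has the form $\|\cdot\|_V$.

### 2.2 The Student ball

The band (2) is equivalent to the confidence set

$$
\hat{\mathcal C}_V=\Big\{x:\ \|\bar x-x\|_V\le t_{1-\alpha/2,K-1}\,\hat\sigma_V/\sqrt K\Big\}. \tag{3}
$$

If $V$ is a single vector, this is (1). If $V$ is the coordinate basis, it covers all coordinates, including any that are selected after seeing the data. If $V$ is a set of feature vectors, it is a confidence band for a regression function.

**Remark 1 (Cost).** For the coordinate basis, computing $\hat\sigma_V$ takes $O(Kd)$ operations. For the Euclidean norm, $(K-1)\hat\sigma_V^2$ is the largest eigenvalue of the $K\times K$ Gram matrix of the centered runs. In any norm, one may also use the upper bound

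$$
\hat\sigma_V^2\le \frac1{K-1}\sum_k\|\hat x^{(k)}-\bar x\|_V^2 .
$$

## 3 Theoretical guarantee

We first treat Gaussian runs and then account for the error of the Gaussian approximation. Throughout, $T_{K-1}$ has Student's distribution with $K-1$ degrees of freedom. Proofs are in Appendix A.

### 3.1 Main results

Let $X$ be the $d\times K$ matrix with columns $\hat x^{(k)}-x^*$. We call $X$ *rotation invariant* if $XO$ has the same law as $X$ for every orthogonal $K\times K$ matrix $O$. This holds when the runs are i.i.d. $\mathcal N(x^*,\Sigma)$, with $\Sigma$ possibly singular.

**Theorem 1.**

(a) *If $X$ is rotation invariant and $t\ge\sqrt{K-1}$, then for every $d$ and $V$,*

$$
\mathbb P\big(\sqrt K\,\|\bar x-x^*\|_V>t\,\hat\sigma_V\big)\le\mathbb P(|T_{K-1}|>t). \tag{4}
$$

(b) *For i.i.d. $\mathcal N(x^*,\Sigma)$ runs,*

$$
\sup_{d,\Sigma,V}\mathbb P\big(\sqrt K\,\|\bar x-x^*\|_V>t\,\hat\sigma_V\big)=
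\begin{cases}\mathbb P(|T_{K-1}|>t),& t\ge\sqrt{K-1},\\[2pt] 1,&0<t<\sqrt{K-1}.\end{cases}
$$

*The supremum is the same if $V$ is restricted to the coordinate basis.*

The proof writes the left side of (4) as the expected area of a set of directions in $\mathbb R^K$. For a single functional, this set is a pair of opposite caps of radius $\theta=\arctan(\sqrt{K-1}/t)$. For general $V$ its shape can be complicated. However, any two of its lines still make an angle smaller than $2\theta$, and this bounds its area.

**Remark 2 (The endpoint).** Witsenhausen [13] asked for the largest subset of the sphere that contains no two orthogonal vectors. Kalai conjectured that two opposite caps of radius $\pi/4$ are optimal, and this is the statement proved in [4]. Conversely, Theorem 1(a) at $t=\sqrt{K-1}$ implies that statement (Appendix A.1). So the full range of part (a) cannot be reached without it.

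We next compare (3) with the smallest ball of fixed radius centered at $\bar x$ that is valid when $\Sigma$ is known. That ball has radius $r_\alpha/\sqrt K$, where $r_\alpha$ is the $(1-\alpha)$ quantile of $\|Z\|_V$ for $Z\sim\mathcal N(0,\Sigma)$.

**Theorem 2.** *Let the runs be i.i.d. $\mathcal N(x^*,\Sigma)$, with $\sigma_V^2=\max_{v\in V}v^\top\Sigma v>0$. Put $t=t_{1-\alpha/2,K-1}$, let $z=z_{1-\alpha/2}$ be the normal quantile, and set*

$$
c_{K,\alpha}=\frac{t}{\sqrt{K-1}}\Big(1+\frac{\alpha}{z^2}\Big).
$$

*Then*

$$
t\,\mathbb E\hat\sigma_V\ \le\ \frac{t}{\sqrt{K-1}}\,\mathbb E\|Z\|_V+t\sigma_V\ \le\ c_{K,\alpha}r_\alpha+t\sigma_V\ \le\ \Big(c_{K,\alpha}+\frac tz\Big)r_\alpha .
$$

If many directions contribute to the norm, so that $\sigma_V/r_\alpha\to0$, the ratio of the expected radius to the oracle radius is asymptotically at most $c_{K,\alpha}$.

**Remark 3 (Choice of $K$).** The condition $t_{1-\alpha/2,K-1}\ge\sqrt{K-1}$ holds exactly for $K$ up to some $K_\alpha$. Since $\mathbb P(|T_m|>c\sqrt m)=(1+c^2)^{-m/2+o(m)}$, we have $K_\alpha\sim2\log_2(1/\alpha)$ as $\alpha\to0$. For $K=K_\alpha$, this also gives $c_{K,\alpha}\to1$ and $t/z\to(\log2)^{-1/2}\approx1.20$.

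### 3.2 General stochastic algorithms

In the rest of Section 3 we assume

$$
\tau:=\sqrt{K-1}\,/\,t_{1-\alpha/2,K-1}<1 .
$$

The next condition is Assumption 4 of [14], with the error measured in the norm of interest.

**Assumption 1.** Each run can be coupled with a vector $Z_n\sim\mathcal N(0,\Sigma_n)$ so that

$$
\mathbb E\|\sqrt n(\hat x^{(k)}-x^*)-Z_n\|_V^2\le\delta_n^2 .
$$

The median $M_n$ of $\|Z_n\|_V$ is positive.

**Theorem 3.** *Under Assumption 1, let $\kappa=16/\{\tau(1-\tau)\}$ and $\varepsilon_n=\{\kappa^2\delta_n^2/(\alpha M_n^2)\}^{1/3}$. Then*

$$
\frac{\mathbb P(x^*\notin\hat{\mathcal C}_V)}{\alpha}\le(1+\varepsilon_n)^{K-1}+4K\varepsilon_n .
$$

The dimension, the covariance and the norm enter only through $\delta_n/M_n$. In particular, no lower bound on the eigenvalues of $\Sigma_n$ is needed.

For fixed $K$ and $\alpha\to0$, we have $\tau\asymp\alpha^{1/(K-1)}$. The right side therefore tends to one whenever $\delta_n/M_n\ll\alpha^{1/2+1/(K-1)}$. Here $\alpha$ is the simultaneous error probability, so the Gaussian approximation is never used at level $\alpha/d$. The bound is one-sided because (3) can be conservative.

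### 3.3 Averaged SGD in growing dimension

Let each run output $n^{-1}\sum_{i=1}^nx_i$, where $x_0$ is fixed and

$$
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\beta},\quad \beta\in(1/2,1).
$$

**Assumption 2.** The function $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $A=\nabla^2F(x^*)$ exists. The noise $\Delta(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$ has mean zero, and for all $x$,

$$
\mathbb E|\Delta(x,\xi)-\Delta(x^*,\xi)|^2\le\gamma^2|x-x^*|^2,\qquad 
|\nabla F(x)-A(x-x^*)|\le\mathcal L|x-x^*|^2 .
$$

Put $\epsilon_i=\Delta(x^*,\xi_i)$ and $\nu^2=\mathbb E|\epsilon_1|^2+|x_0-x^*|^2$, assumed finite. Define

$$
U_i=\eta_i\sum_{j=i}^n\prod_{l=i+1}^j(I-\eta_lA),\qquad 
\Gamma_n=\frac1n\sum_{i=1}^n\operatorname{Cov}(U_i\epsilon_i),\qquad 
b_n^3=\max_{i\le n}\mathbb E\|U_i\epsilon_i\|_V^3 .
$$

**Theorem 4.** *Suppose that Assumption 2 holds and that $V$ consists of $p$ unit vectors. Let $M_n>0$ be the median of $\|Z_n\|_V$ for $Z_n\sim\mathcal N(0,\Gamma_n)$. Then for $n\ge2$,*

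$$
\mathbb P(x^*\notin\hat{\mathcal C}_V)\le\alpha
+C\Big(\frac{\nu n^{-\beta/2}+\mathcal L\nu^2n^{1/2-\beta}}{M_n}\Big)^{1/2}
+C\Big(\frac{b_n}{M_n}\Big)^{3/4}\Big(\frac{\log^7(pn)}n\Big)^{1/8},
$$

*where $C$ depends only on $K,\alpha,\mu,L,\gamma,\eta,\beta$.*

For example, let $V$ be the coordinate basis. Suppose that the constants in Assumption 2 do not depend on $d$, that $\nu^2=O(d)$, and that $b_n$ grows at most like a power of $\log n$. Suppose also that the largest diagonal entry of $\Gamma_n$ stays away from zero. Then six runs give asymptotically valid 95% simultaneous intervals when $d=o(n^{\beta-1/2})$. For quadratic $F$, it suffices that $d=o(n^\beta)$.

## 4 Numerical comparison

The following values come from Student quantiles and Theorem 2. They involve no simulation.

| Confidence level | 90% | 95% | 99% | 99.9% |
|---|---|---|---|---|
| Largest valid number of runs, $K_\alpha$ | 5 | 6 | 11 | 17 |
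| Largest $K$ covered without [4] | 4 | 6 | 9 | 14 |
| Bound on expected radius / oracle radius at $K_\alpha$ | 2.41 | 2.48 | 2.24 | 2.23 |
| The same bound as $\sigma_V/r_\alpha\to0$ | 1.106 | 1.165 | 1.004 | 1.004 |

The recommendation $K\approx6$ in [14] was based on the length of a single interval. It is also the largest $K$ for which (2) is always valid at 95%, because

$$
t_{0.975,5}=2.5706>\sqrt5/0.87=2.5702,\qquad t_{0.975,6}=2.4469<\sqrt6=2.4495 .
$$

Now take $K=6$, $\alpha=0.05$ and $d=10^6$ Gaussian coordinates with unit variances and arbitrary correlations. In units of $K^{-1/2}$, the expected Bonferroni half-width is about 49. The expected half-width of (2) is at most $1.15\sqrt{2\log(2d)}+2.58<8.8$.

## 5 Discussion

At high confidence levels, the one-dimensional problem is the least favorable case for the Student ball. The runs used for a single interval therefore also give a valid region in any prescribed norm. Since Theorem 1 concerns an arbitrary Gaussian sample, it applies equally to independent simulation replications and to experiments with few subjects and many responses.

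The method has two limitations. First, the band has a common width, so functionals on very different scales should be rescaled in advance or with an independent pilot run. Second, taking more than $K_\alpha$ runs destroys the worst-case coverage of the unadjusted band. Additional machines should instead be averaged in equal groups to form at most $K_\alpha$ replicates.

## Appendix A. Proofs

Put $m=K-1$ and $u_0=K^{-1/2}(1,\dots,1)^\top$. Let $\omega$ be the uniform probability measure on $S^{K-1}$, and let $\operatorname{cap}(\theta)$ be the measure of a cap of angular radius $\theta$. We use three known results.

- **Lévy's isoperimetric inequality** [7]. If a subset of the sphere has measure $\operatorname{cap}(\theta)>0$, then its open $\epsilon$-neighborhood has measure at least $\operatorname{cap}(\min\{\theta+\epsilon,\pi\})$.
- **Double cap theorem** [4, Corollary 4.2]. A measurable subset of $S^{K-1}$, $K\ge3$, with no orthogonal pair has measure at most $2\operatorname{cap}(\pi/4)$. The same holds for $K=2$, since such a set is disjoint from its rotation by $\pi/2$.
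- **S-inequality** [6]. Let $Z$ be a centered Gaussian vector and $N\sim\mathcal N(0,1)$. If $\mathbb P(\|Z\|_V\le r)=\mathbb P(|N|\le z)$, then $\mathbb P(\|Z\|_V\le sr)\ge\mathbb P(|N|\le sz)$ for $s\ge1$. The reverse inequality holds for $0\le s\le1$.

### A.1 Proof of Theorem 1

**Step 1: Reduction to the sphere.** Let $\tau=\sqrt m/t=\tan\theta$ and $B=\{\pm X^\top v:v\in V\}\subset\mathbb R^K$. For unit vectors $u$, define

$$
h(u)=\max_{b\in B}\langle b,u\rangle,\qquad 
g(u)=\max_{b\in B}\sqrt{|b|^2-\langle b,u\rangle^2},\qquad 
E=\{u:g(u)<\tau h(u)\}.
$$

The set $E$ is open and symmetric. By the definitions,

$$
h(u_0)=\|Xu_0\|_V=\sqrt K\|\bar x-x^*\|_V,\qquad 
g(u_0)=\max_{u\perp u_0,\,|u|=1}\|Xu\|_V=\sqrt m\,\hat\sigma_V . \tag{5}
$$

So the event in (4) is $\{u_0\in E\}$. Replacing $X$ by $XO$, with $O$ an independent uniformly distributed orthogonal matrix, turns this event into $\{Ou_0\in E\}$. Its probability is therefore $\mathbb E\,\omega(E)$.

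If $B=\{\pm a\}$ with $a\ne0$, then $E$ is a pair of opposite caps of radius $\theta$. The scalar Gaussian case thus gives

$$
\alpha(\tau):=\mathbb P(|T_m|>\sqrt m/\tau)=2\operatorname{cap}(\theta).
$$

For part (a), it remains to prove that for every compact symmetric $B$ and every $\tau\le1$,

$$
\omega(E)\le2\operatorname{cap}(\theta). \tag{6}
$$

**Step 2: Any two lines in $E$ make an angle smaller than $2\theta$.** Let $u,u'\in E$ make an angle $\varphi\in(0,\pi/2]$, and assume $h(u)\ge h(u')$. Choose $c\in B$ with $\langle c,u\rangle=h(u)$. Write $u'=u\cos\varphi+e\sin\varphi$ with a unit vector $e\perp u$. Then $e'=e\cos\varphi-u\sin\varphi$ is a unit vector orthogonal to $u'$, and

$$
h(u)\sin\varphi=\langle c,e\rangle\cos\varphi-\langle c,e'\rangle
\le g(u)\cos\varphi+g(u')<\tau h(u)(1+\cos\varphi).
$$

Hence $\tan(\varphi/2)<\tau$, that is, $\varphi<2\theta$.

**Step 3: The area bound.** If $B=\{0\}$, then $E$ is empty. Otherwise rescale $B$ so that a longest vector $a\in B$ has $|a|=1$. Then $h\le1$, and every $u\in E$ satisfies

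$$
\sin\angle(a,u)<\tau h(u)\le\tau . \tag{7}
$$

Thus $E$ is the disjoint union of $E^+=\{u\in E:\langle a,u\rangle>0\}$ and $-E^+$.

If $\tau=1$, Step 2 shows that $E$ has no orthogonal pair, and (6) is the double cap theorem.

If $\tau<1$, let $D$ be the open $(\pi/4-\theta)$-neighborhood of $E^+$. By Step 2, $D\cup(-D)$ has no orthogonal pair. By (7), the angle between $a$ and any point of $D$ is less than

$$
\arcsin\tau-\arctan\tau+\pi/4\le\pi/2 .
$$

So $D$ and $-D$ are disjoint, and the double cap theorem gives $\omega(D)\le\operatorname{cap}(\pi/4)$. Lévy's inequality now forces $\omega(E^+)\le\operatorname{cap}(\theta)$. This proves (6) and part (a).

**Step 4: Sharpness.** For $t\ge\sqrt m$, equality holds in (4) when $d=1$. For $t<\sqrt m$, take $\Sigma=I_d$ and the coordinate basis. Then $h(u_0)^2$ is the maximum of $d$ independent $\chi^2_1$ variables, and $g(u_0)^2$ is the maximum of $d$ independent $\chi^2_m$ variables. Each maximum, divided by $2\log d$, tends to one in probability as $d\to\infty$. Since $\tau>1$, we get $\mathbb P(u_0\in E)\to1$. ∎

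*The converse in Remark 2.* Let $V\subset S^{K-1}$ be compact with no orthogonal pair. For $B=V\cup(-V)$, every $u\in V$ has $h(u)=1>g(u)$, so $V\subset E$ at $\tau=1$. Applying (4) with $X$ a uniformly distributed orthogonal matrix gives $\omega(V)\le2\operatorname{cap}(\pi/4)$. Inner regularity extends this to measurable sets.

### A.2 Proof of (6) for $\tau\le0.87$ without the double cap theorem

We keep Step 2, the normalization $|a|=1$ and (7). We must show that $\omega(E^+)\le\operatorname{cap}(\theta)$.

Suppose first that no two points of $E^+$ make an obtuse angle. Then $E^+$ has diameter at most $2\theta$. Its open $(\pi/2-\theta)$-neighborhood is therefore disjoint from its own antipodal image, and has measure at most $1/2$. Lévy's inequality gives the claim.

Now suppose that $u,u'\in E^+$ and $\langle u,u'\rangle<0$. We will cover $E^+$ by three sets, each of measure at most $\operatorname{cap}(\theta)/3$.

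Put $\tau_0=0.87$ and $\Lambda(x)=\arcsin(\tau_0x)$. Write $h=h(u)$ and $h'=h(u')$, and assume $h\ge h'$. Choose $c,c'\in B$ with $\langle c,u\rangle=h$ and $\langle c',u'\rangle=h'$. Let $\ell=|c|$ and $\ell'=|c'|$.

**Step 1: Both $h$ and $h'$ are large.** By (7),

$$
\angle(u,u')<\Lambda(h)+\Lambda(h'). \tag{8}
$$

The vector $c$ makes the angle $\arccos(h/\ell)$ with $u$. Since $g(u')<\tau_0h'$, it makes an angle less than $\Lambda(h'/\ell)$ with one of $\pm u'$. These two angles sum to less than $\pi/2$, because $\tau_0h'<h$. As $\angle(u,u')$ is obtuse, the sign must be minus. Therefore

$$
\langle c,-u'\rangle\ge\sqrt{h^2-\tau_0^2h'^2},\qquad 
\pi-\angle(u,u')\le\arccos(h/\ell)+\Lambda(h'/\ell). \tag{9}
$$

The last expression increases in $\ell$, again because $\tau_0h'<h$. Let $\psi(x)=\arccos x+\Lambda(x)$, which is decreasing on $[0,1]$. Taking $\ell=1$ and adding (8) gives

$$
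\psi(h)+2\Lambda(h')>\pi . \tag{10}
$$

In particular, $\arccos h'+3\Lambda(h')>\pi$. The function $\arccos x+3\Lambda(x)$ increases on $[0,0.895]$, and its value at $0.895$ is below $179.91^\circ$. Hence

$$
h\ge h'>h_0:=0.895 .
$$

It follows that $\tau_0h<h'$. The same sign argument then gives

$$
\langle c',-u\rangle\ge\sqrt{h'^2-\tau_0^2h^2}. \tag{11}
$$

**Step 2: A chain from $a$ to $-a$.** For $s\in(\tau_0,1]$, define an acute angle $\zeta(s)$ by

$$
s\sin\zeta(s)=\sqrt{(1+\tau_0^2)(s^2-\tau_0^2)},\qquad 
s\cos\zeta(s)=\tau_0\sqrt{1+\tau_0^2-s^2}.
$$

This angle increases in $s$, with $\zeta(1)>40^\circ$ and $\tan\zeta(1)<0.87$. Call $b,b'$ *linked* if $\angle(b,b')\le\zeta(|b|)+\zeta(|b'|)$. We claim that consecutive vectors in

$$
a,\quad c,\quad -c',\quad -a \tag{12}
$$

are linked.

*The outer pairs.* We have $\angle(a,c)\le\Lambda(h)+\arccos(h/\ell)$, and this bound decreases in $h$. So $\angle(a,c)\le\Lambda(h_0)+\phi$, where $\cos\phi=h_0/\ell$. Let $\phi_0=\arcsin\sqrt{h_0^2-\tau_0^2}$. By the Cauchy–Schwarz inequality,

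$$
\begin{aligned}
\ell\sin(\phi+\phi_0)&=\sqrt{\ell^2-h_0^2}\,\cos\phi_0+h_0\sin\phi_0\\
&\le\sqrt{(\ell^2-h_0^2+\sin^2\phi_0)(\cos^2\phi_0+h_0^2)}=\ell\sin\zeta(\ell).
\end{aligned}
$$

The angle $\phi+\phi_0$ is acute, so $\phi\le\zeta(\ell)-\phi_0$. Since $\Lambda(h_0)<52^\circ$ and $\phi_0>12^\circ$, the vectors $a$ and $c$ are linked. The same argument applies to $a$ and $c'$, and hence to $-c'$ and $-a$.

*The middle pair.* Put $y=\ell^2-\tau_0^2$ and $y'=\ell'^2-\tau_0^2$. Both lie in $[0.044,0.2431]$. The vectors $c$ and $-c'$ are linked exactly when

$$
\langle c,-c'\rangle\ge\tau_0^2\sqrt{(1-y)(1-y')}-(1+\tau_0^2)\sqrt{yy'} .
$$

Since $2\sqrt{(1-y)(1-y')}\le2-y-y'$, it suffices that

$$
|c-c'|^2\ge\Theta(y,y'):=4\tau_0^2+(1-\tau_0^2)(y+y')-2(1+\tau_0^2)\sqrt{yy'} . \tag{13}
$$

On the stated range, $\Theta$ decreases in each argument.

By (8) and $\Lambda(h)-\Lambda(h')<9.4^\circ$,

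$$
|u-u'|\le2\sin\frac{\Lambda(h)+\Lambda(h')}2\le\frac{\tau_0(h+h')}{\cos4.7^\circ}.
$$

Bounding $\langle c-c',u-u'\rangle$ from below by (9) and (11), we obtain

$$
|c-c'|\ge1.145\,\{1+G(\rho)\},\qquad \rho=\frac h{h'},\qquad 
G(\rho)=\frac{\sqrt{\rho^2-\tau_0^2}+\sqrt{1-\tau_0^2\rho^2}}{1+\rho}.
$$

The numerator of $G$ is concave and its denominator is linear, so the minimum of $G$ over an interval is attained at an endpoint. There are two cases.

- If $\rho\le1.04$, then $G(\rho)\ge0.488$. Hence $|c-c'|^2>2.90>\Theta(0.044,0.044)$.
- If $\rho>1.04$, then $h>0.93$. Since $\psi(0.93)<75.6^\circ$, (10) gives $h'>0.908$. So $\rho<1.102$, $G(\rho)\ge0.457$, $y\ge0.108$ and $y'\ge0.067$. Hence $|c-c'|^2>2.78>\Theta(0.108,0.067)$.

Thus (13) holds, and the claim follows.

**Step 3: Covering $E^+$.** Let $w\in E$, and let $b$ be a vector in (12). Since $g(w)<\tau$,

$$
\frac{|\langle b,w\rangle|}{|b|}>\sqrt{1-\tau^2/|b|^2}\ge\cos\theta\,\sin\zeta(|b|). \tag{14}
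$$

The last inequality holds because $(1+\tau^2)(1-\tau^2/|b|^2)$ decreases in $\tau$.

For $w\in E^+$, the inner products with the vectors in (12) are nonzero. The first is positive and the last is negative. So $w$ lies in one of the three sets

$$
H=\{w\in E:\langle b,w\rangle>0>\langle b',w\rangle\},
$$

where $b,b'$ are consecutive in (12).

Fix such a pair, and write $\zeta=\zeta(|b|)$ and $\zeta'=\zeta(|b'|)$. If $\angle(b,b')=0$, then $H$ is empty. Otherwise, project a uniform point of the sphere onto the plane spanned by $b$ and $b'$, and condition on the length $r$ of the projection. Its direction is uniform on the circle. By (14), membership in $H$ confines that direction to a possibly empty arc of length at most

$$
\Big[\zeta+\zeta'-\arcsin\frac{\cos\theta\sin\zeta}{r}-\arcsin\frac{\cos\theta\sin\zeta'}{r}\Big]_+ .
$$

The arc is empty if $r\le\cos\theta$. Otherwise write $\cos x=\cos\theta/r$, with $0<x\le\theta<0.72$. Then

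$$
\zeta-\arcsin(\sin\zeta\cos x)\le(1-\cos x)\tan\zeta\le0.87\,x^2/2\le x/3,
$$

and likewise for $\zeta'$. The arc thus has length at most $2x/3$.

For the same $r$, a cap of radius $\theta$ centered in this plane corresponds to an arc of length $2x$. Integrating over $r$ gives $\omega(H)\le\operatorname{cap}(\theta)/3$. Summing over the three pairs completes the proof. ∎

### A.3 Proof of Theorem 2

The first inequality is the Chevet–Gordon bound [3], whose short proof we recall. Write $X=\Sigma^{1/2}G$, where $G$ has independent standard normal entries. For $x,x'\in\pm\Sigma^{1/2}V$ and unit vectors $u,u'\perp u_0$,

$$
\mathbb E(x^\top Gu-x'^\top Gu')^2=|x-x'|^2+\langle x,x'\rangle|u-u'|^2\le|x-x'|^2+\sigma_V^2|u-u'|^2 .
$$

By (5) and the Sudakov–Fernique inequality,

$$
\sqrt m\,\mathbb E\hat\sigma_V\le\mathbb E\|Z\|_V+\sigma_V\sqrt m .
$$

For the second inequality, the S-inequality and the normal tail bound $1-\Phi(x)\le\Phi'(x)/x$ give

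$$
\mathbb E\|Z\|_V\le r_\alpha\Big(1+\int_1^\infty\mathbb P(|N|>sz)\,ds\Big)\le r_\alpha\Big(1+\frac\alpha{z^2}\Big).
$$

The third inequality holds because $\|Z\|_V\ge|v^\top Z|$ for each $v\in V$, so that $r_\alpha\ge z\sigma_V$. ∎

### A.4 Proof of Theorem 3

For a $d\times K$ matrix $Y$ with columns $Y_k$, define

$$
Q(Y)=\tau\|Yu_0\|_V-\max_{u\perp u_0,\,|u|=1}\|Yu\|_V .
$$

By (5), noncoverage is the event $Q(\sqrt nX)>0$. The triangle and Cauchy–Schwarz inequalities give

$$
|Q(Y)-Q(Y')|\le2\Big(\sum_k\|Y_k-Y_k'\|_V^2\Big)^{1/2}. \tag{15}
$$

**Step 1: Stability of the Gaussian bound.** Let $\mathbf Z$ have i.i.d. columns distributed as $Z_n$. We show that for all $\lambda\ge0$,

$$
\mathbb P\{Q(\mathbf Z)>-\lambda\}\le\alpha\,(1+\kappa\lambda/M_n)^m . \tag{16}
$$

For a constant $c_m$, we have

$$
\alpha(\tau)=\frac{\int_0^\theta\sin^{m-1}x\,dx}{\int_0^{\pi/2}\sin^{m-1}x\,dx}=c_m\int_0^\tau \frac{x^{m-1}}{(1+x^2)^{K/2}}\,dx .
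$$

Hence $\alpha(\tau)/\tau^m$ is decreasing. Also $\alpha(1)\ge2^{-m}$, since $\sin2x\le2\sin x$. Therefore $\alpha=\alpha(\tau)\ge(\tau/2)^m$.

Define $B,h,g$ from $\mathbf Z$ as in A.1, and put $R=\max_{b\in B}|b|$ and $x=\lambda/R$. By rotation invariance, the probability in (16) equals $\mathbb E\,\omega\{g<\tau h+\lambda\}$.

Suppose that $4x\le1-\tau$. On the set $\{g<\tau h+\lambda\}$ we have $R\le h+g\le2h+R/4$. Thus $h\ge R/4$ and $g<(\tau+4x)h$ there. By (6), the measure of the set is at most

$$
\alpha(\tau+4x)\le\alpha\cdot(1+4x/\tau)^m .
$$

If instead $4x>1-\tau$, the measure is at most $1\le\alpha\cdot(2/\tau)^m\le\alpha\cdot(\kappa x/2)^m$. In both cases,

$$
\omega\{g<\tau h+\lambda\}\le\alpha\cdot\Big(1+\frac{\kappa\lambda}{2R}\Big)^m .
$$

The S-inequality gives $\mathbb P(\|Z_n\|_V\le sM_n)\le\mathbb P(|N|\le0.675s)\le s$ for $s\le1$. Since $R$ is at least the norm of each column, $\mathbb P(R\le sM_n)\le s^K$. Consequently

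$$
\mathbb E(M_n/R)^m\le1+\int_1^\infty my^{m-1-K}dy=K\le2^m .
$$

Minkowski's inequality now gives (16).

**Step 2: Coupling.** Couple the runs independently as in Assumption 1. By (15), (16) and Markov's inequality,

$$
\mathbb P(x^*\notin\hat{\mathcal C}_V)\le\alpha(1+\kappa\lambda/M_n)^m+4K\delta_n^2/\lambda^2 .
$$

Take $\lambda=M_n\varepsilon_n/\kappa$. The case $\delta_n=0$ is Theorem 1. ∎

If $\tau<0.87$, the same proof works with $1-\tau$ replaced by $0.87-\tau$ in $\kappa$. In that form, Theorems 3 and 4 do not depend on [4].

### A.5 Proof of Theorem 4

Write $a_n=\nu n^{-\beta/2}+\mathcal L\nu^2n^{1/2-\beta}$. The constants $c,C$ depend only on the quantities listed in the theorem.

**Step 1: Linearization.** We follow [8], keeping track of $\nu$ and $\mathcal L$. For $e_i=x_i-x^*$, Assumption 2 gives

$$
\mathbb E|e_i|^2\le\{1-2\mu\eta_i+(L^2+2\gamma^2)\eta_i^2\}\,\mathbb E|e_{i-1}|^2+2\eta_i^2\nu^2 .
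$$

For $i\ge C$, the factor in braces is at most $1-\mu\eta_i$. Induction then yields $\mathbb E|e_{i-1}|^2\le C\nu^2i^{-\beta}$.

The spectrum of $A$ lies in $[\mu,L]$, so in operator norm

$$
\Big\|\prod_{l=i+1}^j(I-\eta_lA)\Big\|\le C\exp\{-c(j^{1-\beta}-i^{1-\beta})\}.
$$

Summing over $j$ shows that $\|U_i\|\le C$. The same bound holds for $U_0=\sum_{j=1}^n\prod_{l=1}^j(I-\eta_lA)$.

Let $\epsilon_i'=\Delta(x_{i-1},\xi_i)-\epsilon_i$ and $\rho_i=\nabla F(x_{i-1})-Ae_{i-1}$. Unrolling the recursion gives

$$
\sum_{i=1}^ne_i=U_0e_0+\sum_{i=1}^nU_i(\epsilon_i+\epsilon_i'-\rho_i).
$$

The $\epsilon_i'$ are martingale differences with $\mathbb E|\epsilon_i'|^2\le C\nu^2i^{-\beta}$. Also $\mathbb E|\rho_i|\le C\mathcal L\nu^2i^{-\beta}$. It follows that

$$
\mathbb E\Big|\sqrt n(\hat x^{(k)}-x^*)-n^{-1/2}\sum_{i=1}^nU_i\epsilon_i^{(k)}\Big|\le Ca_n .
$$

Let $W$ be the matrix whose columns are these $K$ linear terms. By (15), for every $\lambda>0$,

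$$
\mathbb P(x^*\notin\hat{\mathcal C}_V)\le\mathbb P\{Q(W)>-\lambda\}+Ca_n/\lambda . \tag{17}
$$

**Step 2: Gaussian replacement.** We use the smoothing of maxima from [2]. Take a $1/n$-net of the unit sphere of $u_0^\perp$ with at most $(3n)^m$ points. Let $Q_1$ be $Q$ with the maximum restricted to this net. Then

$$
0\le Q_1(Y)-Q(Y)\le n^{-1}\sum_k\|Y_k\|_V . \tag{18}
$$

Each of the two maxima in $Q_1$ runs over at most $J=2p(3n)^m$ linear forms $l_j(Y)=\pm v^\top Yu$. Replace each maximum by $s^{-1}\log\sum_je^{sl_j}$, with $s=(\log J)/\lambda$. The resulting function $Q_2$ satisfies $|Q_2-Q_1|\le\lambda$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Then $\Psi=\chi(Q_2/\lambda)$ satisfies

$$
\mathbf 1\{Q>-\lambda\}\le\Psi\le\mathbf 1\{Q_1>-4\lambda\}.
$$

Move one column of $Y$ in a direction $y$. The $j$-th derivative of each smoothed maximum is $s^{j-1}$ times the $j$-th cumulant of a variable bounded by $\|y\|_V$. Hence the third derivative of $\Psi$ is at most $C\lambda^{-3}(\log J)^2\|y\|_V^3$ in absolute value.

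Replace the $nK$ independent vectors $U_i\epsilon_i^{(k)}$, one at a time, by centered Gaussian vectors with the same covariances. For each Gaussian replacement, the third moment of $\|\cdot\|_V$ is at most $Cb_n^3\log^{3/2}(2p)$. Taylor's formula gives

$$
|\mathbb E\Psi(W)-\mathbb E\Psi(\mathbf Z)|\le\frac{Cb_n^3\log^{7/2}(pn)}{\lambda^3\sqrt n},
$$

where $\mathbf Z$ has i.i.d. $\mathcal N(0,\Gamma_n)$ columns. By (18) and $\mathbb E\|Z_n\|_V\le C\nu$,

$$
\mathbb E\Psi(\mathbf Z)\le\mathbb P\{Q(\mathbf Z)>-5\lambda\}+C\nu/(n\lambda).
$$

**Step 3: Conclusion.** By (16), $\mathbb P\{Q(\mathbf Z)>-5\lambda\}\le\alpha+C\lambda/M_n$ for $\lambda\le M_n$. For $\lambda>M_n$ this bound is trivial. Combining it with (17) and Step 2, we obtain

$$
\mathbb P(x^*\notin\hat{\mathcal C}_V)\le\alpha+C\Big(\frac\lambda{M_n}+\frac{a_n}\lambda+\frac{b_n^3\log^{7/2}(pn)}{\lambda^3\sqrt n}\Big).
$$

The theorem follows on choosing

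$$
\frac\lambda{M_n}=\Big(\frac{a_n}{M_n}\Big)^{1/2}+\Big(\frac{b_n}{M_n}\Big)^{3/4}\Big(\frac{\log^7(pn)}n\Big)^{1/8}. \qquad ∎
$$
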